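\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cc}{\mathsf{c}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ent}{ent}

\begin{document}
\title{A Two-Sample Text Test with a Near-Optimal Range of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Comparing the entropy of two text corpora is difficult because the bias of a fitted language model can exceed the sampling error. Xu, Qian, Liu and Guo obtained an asymptotically normal test by using a vanishing fraction of the documents for inference, under a condition that tightens as documents grow longer. This article enlarges that range and determines how far it can be enlarged. Each corpus has $N$ independent documents of $T$ words from a fixed dictionary. Next-word probabilities are $\beta$-H\"older functions of an observed $q$-dimensional context and obey a small value bound of index $\alpha$. The indices $0<\beta\le1$ and $0\le\alpha<1$ are known, and the variance of the document scores is bounded below. With $s=(1+\alpha)\beta$, a bias-corrected statistic with $n\le N$ inference documents is asymptotically normal whenever $n\to\infty$ and $n=o\{(NT\log N)^{2s/(s+q)}\}$. Neither mixing nor a common language model is required. For dictionaries of at least four words and suitable class constants, no test attains the corresponding normal power uniformly outside this range. This converse is exact when $T\ge(N\log N)^{\beta/(\alpha\beta+q)}$ and holds up to a power of $\log N$ otherwise. In the same setting with $q\ge3$, the $z$-test that knows both language models and uses all documents can be matched if and only if $T\log N/N^{(q-s)/(2s)}\to\infty$.
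\end{abstract}

\section{Introduction}
The entropy of a corpus measures how predictable its text is. It is used to compare genres, to evaluate language models, and to contrast human with machine writing. Kernel and classifier tests \cite{jit,kim} ask whether two samples have the same distribution. The entropy equivalence test of \cite{canonne} also takes identical distributions as its null hypothesis. Equality of entropies is a much larger null hypothesis, under which the biases of the two entropy estimates need not cancel.

Xu, Qian, Liu and Guo \cite{xu} proposed a test of this hypothesis. They train a neural language model on most of the $N$ documents in each corpus and score the remaining $n\asymp N^\gamma$. Their analysis rests on the risk bound of Bos and Schmidt-Hieber \cite{bos}, which involves a smoothness index $\beta$, an input dimension $q$ and a small value index $\alpha\in[0,1]$. Write $s=(1+\alpha)\beta$. For documents of length $T=o(n^\tau)$, their main theorem \cite[Theorems 3.2 and 3.3]{xu} gives a standard normal limit when the corpora share one next-word law and
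\begin{equation}\label{old}
\tau<\frac sq,\qquad \gamma<\min\Big\{1,\ \frac{2(s-q\tau)}{s+q}\Big\}.
\end{equation}

For independent symbols, entropy can be estimated more accurately than by plugging in a fitted distribution. The effective sample size grows by a logarithmic factor, both in the minimax sense \cite{vv,jvhw,wy} and, up to an additive error, for each distribution \cite{hao}. The closest nonparametric result is the rate $(N\log N)^{-\beta/(\beta+q)}+N^{-1/2}$ for differential entropy over Lipschitz balls of smoothness $\beta\le2$ \cite{hjww}. The closest result for dependent data concerns stationary reversible Markov chains with a controlled relaxation time \cite{markov}. Consistent estimators of conditional entropy from independent pairs appear in \cite{bk}. These results do not cover documents with unrestricted internal dependence.

Three difficulties remain. First, \eqref{old} excludes long documents and never allows the whole corpus to be used for inference. Second, the usual bias corrections rely on binomial or Poisson counts, whereas word counts arrive in clusters whose sizes depend on the words already written. Third, without a lower bound one cannot tell whether the loss of power comes from the method or from the problem.

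This study treats all three in the model of Section~\ref{sec:def}, which has observed contexts, known indices $\beta\le1$ and $\alpha<1$, and nondegenerate document scores. A new statistic replaces \eqref{old} by
\begin{equation}\label{new}
n\le N,\qquad n=o\big\{(NT\log N)^{2s/(s+q)}\big\},
\end{equation}
with no restriction on $T$ and no shared next-word law. For suitable class constants, a lower bound over all tests shows that \eqref{new} is exact for long documents and has the best exponent for every length. The bias correction is a generalized jackknife \cite{sgo,jh} over documents, in the spirit of the sample-size extrapolation of \cite{strong}. Its analysis uses a representation of the bias that holds for arbitrary clustered counts, together with a binning rule that adapts within each document. The lower bound combines the moment matching of \cite{wy,jvhw} with a perturbation that is invisible in any single document.

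Section~\ref{sec:def} fixes the model. Section~\ref{sec:test} gives the statistic, its limit law, its power and the lower bound. Section~\ref{sec:num} compares \eqref{old} and \eqref{new} numerically, and Section~\ref{sec:disc} discusses limitations. The proofs are collected in the supplementary material at the end.

\section{Problem Definition}\label{sec:def}
The dictionary is $\{1,\dots,V\}$. A document is a sequence $(H_t,W_t)_{t=1}^T$, where $W_t$ is a word and $H_t\in[0,1]^q$ is its observed context, for example a fixed embedding of a prompt and the preceding words. In \cite{xu} the embedding is trained, but the bound of \cite{bos} used there treats the $q$-dimensional input as observed. We follow the latter convention.

Fix $0<\beta\le1$, $0\le\alpha<1$ and $Q,C_0\ge1$. Let $\nu$ be the average of the laws of $H_1,\dots,H_T$. The class $\mathcal P_T$ consists of the document laws for which some map $g$ from $[0,1]^q$ to probability vectors satisfies, for all $v$ and $t$:
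\begin{itemize}
\item[(A1)] $\Pr(W_t=v\mid H_1,W_1,\dots,H_{t-1},W_{t-1},H_t)=g_v(H_t)$;
\item[(A2)] $|g_v(x)-g_v(y)|\le Q\|x-y\|_\infty^\beta$ for all $x,y$;
\item[(A3)] $\nu\{x:g_v(x)\le u\}\le C_0u^\alpha$ for all $u>0$.
\end{itemize}
Condition (A3) is the small value bound of \cite{bos}, and it is void when $\alpha=0$. The contexts need not be stationary or mixing, and they need not have a density.

The score of a document, the entropy per word and the score variance are
\[
S=-\frac1T\sum_{t=1}^T\log g_{W_t}(H_t),\qquad \mu=\E S,\qquad \sigma^2=\Var S .
\]
Jensen's inequality and $x\log^4x\le5$ on $[0,1]$ give $\E S^4\le5V$. For a fixed $\sigma_0>0$, let $\mathcal P_T(\sigma_0)$ be the subclass with $\sigma\ge\sigma_0$. A bound of this kind is implicit in \cite{xu}, whose Lyapunov condition is not normalized by the variance.

Corpus $k\in\{A,B\}$ has $N_k$ independent documents from a law in $\mathcal P_{T_k}$, with its own $g$. The two corpora are independent. The task is to test $\mu_A=\mu_B$ against $\mu_A\ne\mu_B$. Laws and lengths may change with the sample sizes, so the limits below are uniform over the class. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $(V,q,\alpha,\beta,Q,C_0)$, and the $N_k$ are assumed to exceed such a constant.

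Unequal lengths can be reduced to this setting. If each length is drawn before the words and is at least $T$, keep $T$ positions chosen uniformly at random, with their original contexts. This preserves (A1)--(A3) and $\mu$, although it may increase $\sigma$.

\section{Two-Sample Text Test}\label{sec:test}
\subsection{Estimation of the entropy for a corpus}
Each corpus is processed separately, so the index $k$ is dropped. Put
\[
\eta=(NT\log N)^{-\beta/(s+q)},\qquad \rho=\eta^{1+\alpha}=(NT\log N)^{-s/(s+q)},
\]
and let $m=\lceil1/\eta\rceil$, $\kappa=(1-\alpha)/4$ and $\epsilon=s/\{16(s+q)\}$. For integers $0\le l\le\log_2(1+m)$, let $\mathcal C_l$ be the partition of $[0,1]^q$ into $\lceil(2^{\kappa l}\eta)^{-1/\beta}\rceil^q$ congruent cubes.

Words that have recently been frequent are fitted on coarser cubes. Call position $t$ a \emph{visit} to the cube of $\mathcal C_0$ containing $H_t$. Let $R_{t,v}$ count the occurrences of $v$ in the preceding $m$ visits of the same document to that cube, or in all preceding visits if there are fewer than $m$. For each word $v$, assign position $t$ to the \emph{bin}
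\[
b(t,v)=(v,l,\cc),\qquad l=\lfloor\log_2(1+R_{t,v})\rfloor,\qquad H_t\in\cc\in\mathcal C_l .
\]
We call $l$ the level. The assignment is determined before $W_t$ is drawn.

For $b=(v,l,\cc)$, let $Y_{j,b}$ be the number of positions of document $j$ assigned to $b$, and let $X_{j,b}$ be the number of these carrying the word $v$. Write $X_{\mathcal I,b}$ and $Y_{\mathcal I,b}$ for their sums over a set $\mathcal I$ of documents. The plug-in entropy of $\mathcal I$ and the fitted scores are
\[
\Psi(\mathcal I)=\frac1{|\mathcal I|T}\sum_bX_{\mathcal I,b}\log\frac{Y_{\mathcal I,b}}{X_{\mathcal I,b}},\qquad
\widehat S_j=\frac1T\sum_bX_{j,b}\log\frac{Y_{[N],b}}{X_{[N],b}},
\]
where $[N]=\{1,\dots,N\}$ and terms with a zero count are zero.

To correct the bias, set $d=\lceil\epsilon\log N/18\rceil$, $L=4d-3$ and $n_0=\lfloor N/L\rfloor$. Split the first $Ln_0$ documents into $L$ folds of size $n_0$, arranged in a circle. Let $\overline\Psi_i$ be the average of $\Psi$ over the $L$ unions of $i$ consecutive folds. Define weights $w_i$ by
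\begin{equation}\label{weights}
\sum_{i=1}^Lw_iy^{i-1}=F(y)^4,\qquad F(y)=\frac{4^{d-1}}{d^2}\prod_{i=1}^{d-1}\Big(y-\cos^2\frac{i\pi}d\Big).
\end{equation}
Here $F(\cos^2\theta)=\sin^2(d\theta)/(d\sin\theta)^2$ is the normalized Fej\'er kernel, so $\sum_iw_i=1$. For an inference size $1\le n\le N$, the entropy estimate is
\begin{equation}\label{est}
\widehat\mu=\frac1n\sum_{j=1}^n\widehat S_j+\Big\{\sum_{i=1}^Lw_i\overline\Psi_i-\frac1N\sum_{j=1}^N\widehat S_j\Big\}.
\end{equation}
Let $\widehat\sigma^2$ be the empirical variance of $\widehat S_1,\dots,\widehat S_N$, with divisor $N$. The test statistic is
\begin{equation}\label{stat}
\Lambda_{A,B}=\frac{\widehat\mu_A-\widehat\mu_B}{\sqrt{\widehat\sigma_A^2/n_A+\widehat\sigma_B^2/n_B}} .
\end{equation}

\subsection{Asymptotic behavior of the corrected test}
Write $\widehat\mu-\mu=U_1+U_2$, where
\[
U_1=\overline S_n-\mu,\qquad U_2=\widehat\mu-\overline S_n,\qquad \overline S_n=\frac1n\sum_{j=1}^nS_j .
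\]
The term $U_1$ is the sampling error of an oracle that knows $g$. It can be studentized with the fitted scores.

\begin{thm}\label{t1}
Over $\mathcal P_T$, $\E|\widehat\sigma-\sigma|\lesssim N^{-\epsilon}$. For laws in $\mathcal P_T(\sigma_0)$ and $n\to\infty$, we have $\sqrt n\,U_1/\widehat\sigma\xrightarrow{d}\mathcal N(0,1)$.
\end{thm}

The term $U_2$ is the cost of not knowing $g$.

\begin{thm}\label{t2}
For all $T\ge1$, $1\le n\le N$ and laws in $\mathcal P_T$,
\[
|\E U_2|\lesssim(NT\log N)^{-s/(s+q)},\qquad \Var U_2\lesssim N^{-2\epsilon}/n .
\]
\end{thm}

Together these give the main theorem.

\begin{thm}\label{main}
For $k\in\{A,B\}$, let the law of corpus $k$ lie in $\mathcal P_{T_k}(\sigma_0)$, and suppose that
\[
n_k\to\infty,\qquad n_k\le N_k,\qquad n_k=o\big\{(N_kT_k\log N_k)^{2s/(s+q)}\big\}.
\]
Then
\[
\frac{\widehat\mu_A-\widehat\mu_B-(\mu_A-\mu_B)}{\sqrt{\widehat\sigma_A^2/n_A+\widehat\sigma_B^2/n_B}}\xrightarrow{d}\mathcal N(0,1).
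\]
In particular, $\Lambda_{A,B}\xrightarrow{d}\mathcal N(0,1)$ when $\mu_A=\mu_B$.
\end{thm}

Every inference size allowed by \eqref{old} is allowed here. This includes the endpoint $\alpha=1$: the inequalities in \eqref{old} are strict, so Theorem~\ref{main} can be applied with an index slightly below one. Document length, which shrinks the range \eqref{old}, now enlarges it.

\subsection{Inference size and statistical power}
All documents enter the fit, and $n_k$ only sets the scale at which the test is calibrated. Let $\delta=\mu_A-\mu_B$, $\sigma_*^2=\sigma_A^2/n_A+\sigma_B^2/n_B$ and $z=\Phi^{-1}(1-a/2)$ for a level $a\in(0,1)$. The next theorem shows that the test has the power of the oracle $z$-test on the same inference sets.

\begin{thm}\label{power}
(i) Under the conditions of Theorem~\ref{main}, the test that rejects when $|\Lambda_{A,B}|>z$ satisfies, uniformly,
\begin{equation}\label{oracle}
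\Pr(\mathrm{reject})=\Phi(-z+\delta/\sigma_*)+\Phi(-z-\delta/\sigma_*)+o(1).
\end{equation}
(ii) Let $n_k=N_k=N$ and let both laws lie in $\mathcal P_T$, with $T$ arbitrary. For a constant $C_a$ that also depends on $a$, the test that rejects when $|\widehat\mu_A-\widehat\mu_B|>C_a(N^{-1/2}+\rho)$ has size at most $a$. Its power is at least $1-a$ when $|\delta|>2C_a(N^{-1/2}+\rho)$.
\end{thm}

\noindent\textbf{Algorithm 1} (Bias-corrected text test).
\begin{description}
\item[Step 1:] Compute the bin counts $X_{j,b}$ and $Y_{j,b}$ of each document.
\item[Step 2:] In each corpus, compute the scores $\widehat S_j$ and the fold averages $\overline\Psi_i$.
\item[Step 3:] Choose $n_k$ as in Theorem~\ref{main}, and evaluate \eqref{est} and \eqref{stat}.
\item[Step 4:] Report the $p$-value $2\{1-\Phi(|\Lambda_{A,B}|)\}$.
\end{description}

\subsection{Theorem on unavoidable power loss}
The procedure of \cite{xu} combines several splits to recover power. The next theorem limits what any procedure can recover. Let $N_A=N_B=N$ and $T_A=T_B=T$, where $T$ may depend on $N$. Call the documents \emph{long} if $T\eta\ge1$, or equivalently $T\ge(N\log N)^{\beta/(\alpha\beta+q)}$, and \emph{short} otherwise. Set $\underline\rho=\rho$ for long documents and $\underline\rho=\rho/\log^4N$ for short ones.

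\begin{thm}\label{lower}
Let $V\ge4$, $Q\ge5$, $C_0\ge2V$, and let $\sigma_0$ be sufficiently small in terms of $V$. There is $c>0$ with the following property. If $\delta_N=\max\{c\underline\rho,\delta_N'\}$ with $\delta_N'=o(N^{-1/2})$, then every sequence of tests satisfies
\[
\inf_{|\mu_A-\mu_B|\ge\delta_N}\Pr(\mathrm{reject})\le\sup_{\mu_A=\mu_B}\Pr(\mathrm{reject})+o(1),
\]
where both laws range over $\mathcal P_T(\sigma_0)$. This remains true if the corpora share the same $g$ and $H_t$ is a known function, depending on $(N,T)$, of a prompt and all preceding words.
\end{thm}

For long documents, Theorems~\ref{power}(ii) and~\ref{lower} identify the smallest detectable entropy difference, up to constants, as
\[
N^{-1/2}+(NT\log N)^{-s/(s+q)} .
\]
They also show in what sense the main theorem is sharp.

\begin{cor}\label{cor}
In the setting of Theorem~\ref{lower}, let $n_A=n_B=n\le N$ with $n\to\infty$. A test satisfying \eqref{oracle} uniformly over $\mathcal P_T(\sigma_0)$ exists
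\begin{itemize}
\item[(i)] for long documents, if and only if $n=o\{(NT\log N)^{2s/(s+q)}\}$;
\item[(ii)] for arbitrary lengths, only if $n=o\{(NT\log N)^{2s/(s+q)}\log^8N\}$;
\item[(iii)] for $n=N$, $q\ge3$ and arbitrary lengths, if and only if $T\log N/N^{(q-s)/(2s)}\to\infty$.
\end{itemize}
\end{cor}

\section{Numerical Comparison}\label{sec:num}
Table~\ref{tab} evaluates the two conditions for $n\asymp N^\gamma$ and $T\asymp n^\tau$. The entries come from the formulas, and no simulation is involved. The normal test detects differences of order $N^{-\gamma/2}$. The exponents in the last row are attained, and by Corollary~\ref{cor}(ii) they cannot be increased.

\begin{table}[ht]
\centering
\caption{Supremum of the admissible exponents $\gamma$ for $\beta=1$, $\alpha=1/2$ and $q=6$}\label{tab}
\begin{tabular}{c|cccccc}
\hline\hline
$\tau$&0&0.1&0.2&0.5&1&1.5\\ \hline
Condition \eqref{old}&0.400&0.240&0.080&none&none&none\\
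Theorem~\ref{main}&0.400&0.417&0.435&0.500&0.667&1\\
\hline\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}
This study extended the normal limit of the two-sample text test to the range \eqref{new}, without mixing or a shared language model. The gain over \eqref{old} is polynomial when the document length grows polynomially. For bounded lengths, the exponent in \eqref{old} turns out to be optimal, and the gain consists of reaching it and, when it is below one, passing it by a logarithmic factor.

Several questions remain. For short documents the upper and lower bounds on the detectable difference differ by a factor $\log^4N$. The estimator uses bins in place of a neural network and requires $\alpha$ and $\beta$ to be known. The constant in $d$ was chosen for the proof and is too small for the correction to act at practical sample sizes. Exact rates for $\alpha\ge1$, growing dictionaries, and normal limits with vanishing score variance are not treated here.

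\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}
\section{Bias of the plug-in entropy}\label{s1}
In Sections~\ref{s1}--\ref{s3} the bins are fixed as in Section~\ref{sec:test}, while $n$ denotes an arbitrary number of independent documents, possibly larger than $N$. Write $\Psi_n=\Psi([n])$ and
\[
K=\eta^{-q/\beta}=\rho NT\log N .
\]
Since $2^{\kappa l}\eta\le1$, we have $|\mathcal C_l|\lesssim2^{-\kappa lq/\beta}K$, and a cube of $\mathcal C_l$ meets $\lesssim2^{\kappa lq/\beta}$ cubes of $\mathcal C_0$. For fixed $\theta>\alpha$, (A3) gives
\begin{equation}\label{svb}
\int(1+g_v/\eta)^{-\theta}d\nu=\theta\int_0^\infty\frac{\nu\{g_v\le u\eta\}}{(1+u)^{\theta+1}}\,du\lesssim\eta^\alpha .
\end{equation}
Let $\phi(x,z)=x\log(x/z)-x+z$, with $\phi(0,z)=z$. Taylor's formula yields
\begin{equation}\label{taylor}
\phi(x,z)=\int_0^1\frac{(1-\theta)(x-z)^2}{\theta x+(1-\theta)z}\,d\theta,\qquad
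\frac{(x-z)^2}{2(x+z)}\le\phi(x,z)\le\frac{(x-z)^2}z .
\end{equation}
In a bin with $\E X_{1,b}=0$, the counts $X_{j,b}$ and the probabilities $g_v(H_t)$ vanish almost surely. Such bins contribute nothing and are ignored. Put $p_b=\E X_{1,b}/\E Y_{1,b}$ and
\[
\mathcal A=\frac1T\,\E\sum_{t,v}\phi\big(g_v(H_t),p_{b(t,v)}\big),\qquad
B_n=\frac1{nT}\sum_b\E\,\phi\big(X_{[n],b},\,p_bY_{[n],b}\big).
\]
Bins are assigned before words are drawn. Hence, by (A1), both $\mu+\mathcal A$ and $\E\Psi_n+B_n$ equal $-T^{-1}\sum_b\E X_{1,b}\log p_b$. Thus
\begin{equation}\label{mean}
\E\Psi_n=\mu+\mathcal A-B_n .
\end{equation}
For a word $v$ and a cube $\cc\in\mathcal C_0$, write $\underline g=\inf_\cc g_v$. On that cube, $\underline g\le g_v\le\underline g+Q\eta$.

\begin{lem}\label{approx}
$\mathcal A\lesssim\rho$.
\end{lem}
\begin{proof}
Among constants, $p_b$ minimizes the contribution of $b$ to $\mathcal A$. Replace it by $\eta$ plus the supremum of $g_v$ over the cube of $b$. By (A2), \eqref{taylor} and $2^l\le1+R_{t,v}$,
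\[
\mathcal A\lesssim\frac1T\,\E\sum_{t,v}\frac{\eta^2(1+R_{t,v})^{2\kappa}}{\eta+g_v(H_t)} .
\]
Fix $v$ and $\cc\in\mathcal C_0$. Each occurrence of $v$ is counted at no more than $m$ later visits, so $\E\sum_{t:H_t\in\cc}R_{t,v}\le m(\underline g+Q\eta)T\nu(\cc)$. Since $2\kappa<1$, Jensen's inequality gives
\[
\E\sum_{t:H_t\in\cc}(1+R_{t,v})^{2\kappa}\lesssim T\nu(\cc)(1+\underline g/\eta)^{2\kappa}.
\]
Therefore $\mathcal A\lesssim\eta\sum_v\int(1+g_v/\eta)^{2\kappa-1}d\nu$. Apply \eqref{svb} with $\theta=1-2\kappa=(1+\alpha)/2>\alpha$.
\end{proof}

\begin{lem}\label{over}
$B_n\lesssim\rho+K/(nT)$ for every $n\ge1$.
\end{lem}
\begin{proof}
\emph{Step 1: one bin.} We use the method of mixtures \cite{robbins}. Fix a bin $b$ with word $v$. Write $X=X_{[n],b}$, $Z=p_bY_{[n],b}$, $\phi=\phi(X,Z)$ and $f(\theta)=\theta X-(e^\theta-1)Z$. Let
\[
A_b=\sum\big[\one\{W_t=v\}\log(g_v(H_t)/p_b)-g_v(H_t)+p_b\big],
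\]
summed over the positions of the $n$ documents assigned to $b$. Then $\sum_b\E A_b=nT\mathcal A$. With $p=p_be^\theta$ and $g=g_v(H_t)$, the variable $e^{f(\theta)-A_b}$ is a product of factors $(p/g)^{\one\{W_t=v\}}e^{g-p}$. Each has conditional mean at most $(1-g+p)e^{g-p}\le1$ given the past. So for any probability measure $\Pi$, Jensen's inequality gives $\E\log\int e^fd\Pi\le\E A_b$.

Take $\Pi$ to be the centered Cauchy law of scale $M^{-1/2}$, for a deterministic $M\ge1$. We claim that, for an absolute constant $C$,
\begin{equation}\label{mix}
\log\int e^fd\Pi\ge\frac\phi2-\frac12\Big|\log\frac{1+X}M\Big|-C .
\end{equation}
If $X=0$, then $f\ge Z/2=\phi/2$ on $(-\infty,-1]$, a set of mass at least $1/(4\sqrt M)$. If $X\ge1$, put $\theta_*=\log(X/Z)$. For $0\le u\le X^{-1/2}$,
\[
f(\theta_*-u)=\phi-X(e^{-u}-1+u)\ge\phi-\tfrac12 .
\]
Also $\phi=X(e^{-\theta_*}-1+\theta_*)\ge X\min(\theta_*^2,|\theta_*|)/3$, so $|\theta_*-u|\le3(1+\phi)/\sqrt X$. The interval $[\theta_*-X^{-1/2},\theta_*]$ therefore has mass at least
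\[
\frac{\sqrt{M/X}}{\pi\{1+9(1+\phi)^2M/X\}}\ge\frac{e^{-|\log(X/M)|/2}}{18\pi(1+\phi)^2}.
\]
Since $2\log(1+\phi)\le\phi/2+C$, the claim follows. Taking expectations in \eqref{mix},
\begin{equation}\label{onebin}
\E\phi\le2\E A_b+2C+\E\big|\log\{(1+X)/M\}\big| .
\end{equation}

\emph{Step 2: splitting the counts.} Write $X_{j,b}=X'_{j,b}+X''_{j,b}$, where $X'_{j,b}$ counts the occurrences that fall among the first $m$ visits of document $j$ to their cube of $\mathcal C_0$. During these visits, successive occurrences of $v$ have $R_{t,v}=0,1,2,\dots$, so at most $2^l$ of them per cube of $\mathcal C_0$ have level $l$. Hence $X'_{j,b}\le D_l$ for bins of level $l$, where $D_l\asymp2^{l+\kappa lq/\beta}$.

Next fix $v$, $\cc\in\mathcal C_0$, a level $l$ and a visit number $y>m$. Multiply the factors
\[
\exp\big(2^{-l-1}\underline g-2^{-l}\one\{W_t=v\}\big)
\]
over those visits $y-m,\dots,y-1$ to $\cc$ that take place. Each factor has conditional mean at most one, because $1-e^{-x}\ge x/2$ on $[0,1]$. If visit $y$ takes place at level $l$, then $R_{t,v}<2^{l+1}$, and the product is at least $\exp(2^{-l-1}m\underline g-2)$. Consequently
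\[
\Pr(\text{visit $y$ takes place at level $l$})\le e^{2-2^{-l-1}\underline g/\eta}\,\Pr(\text{visit $y-m$ takes place}).
\]
The probabilities on the right sum over $y>m$ to $T\nu(\cc)$. At each visit, $v$ has conditional probability at most $\underline g+Q\eta$. Using $\exp(-2^{-l-1}x)\lesssim4^l(1+x)^{-2}$ and \eqref{svb}, we get
\begin{equation}\label{late}
\sum_{b\text{ of level }l}\E X''_{1,b}\lesssim4^lT\eta\sum_v\int(1+g_v/\eta)^{-1}d\nu\lesssim4^lT\rho .
\end{equation}

\emph{Step 3: summation.} In \eqref{onebin} choose $M=1+n\E X'_{1,b}$. The variable $1+X'_{[n],b}\le1+X$ has mean $M$ and variance at most $D_lM$. Chebyshev's inequality gives $\E\{M/(1+X)\}\le2+4D_l$. Also $\E\{(1+X)/M\}\le1+n\E X''_{1,b}$. By $|\log x|\le\log(1+x)+\log(1+1/x)$ and Jensen's inequality,
\[
\E\Big|\log\frac{1+X}M\Big|\le\log(3+4D_l)+\log(2+n\E X''_{1,b})\lesssim1+l+8^{-l}n\E X''_{1,b}.
\]
Summing \eqref{onebin} over the bins, and using Lemma~\ref{approx} and \eqref{late},
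\[
nTB_n\lesssim nT\rho+\sum_l(1+l)2^{-\kappa lq/\beta}K+\sum_l2^{-l}nT\rho\lesssim nT\rho+K.\qedhere
\]
\end{proof}

\section{Extrapolation over documents}\label{s2}
The next lemma compares a signed combination of biases with the bias of about $\lambda$ documents. Its key identity \eqref{rep} holds whatever the distribution of the counts within a document.

\begin{lem}\label{comp}
Let $G(z)=\sum_{n\ge1}c_nz^{n-1}$ be a polynomial. Suppose that for some $D,\lambda>0$ and all $z\in[0,1]$,
\[
|G(z)|\le\frac D{\{1+\lambda(1-z)\}^2},\qquad|G'(z)|\le\frac{2D\lambda}{\{1+\lambda(1-z)\}^3}.
\]
Then $|\sum_nc_nB_n|\lesssim D\{\rho+K/(\lambda T)\}$.
\end{lem}
\begin{proof}
For a bin $b$, $\theta\in(0,1)$ and $u>0$, put
\[
\xi_j=X_{j,b}-p_bY_{j,b},\qquad\chi_j=\exp[-u\{\theta X_{j,b}+(1-\theta)p_bY_{j,b}\}],\qquad\psi=\E\chi_1\in(0,1].
\]
Inserting $1/x=\int_0^\infty e^{-ux}du$ in \eqref{taylor} gives
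\[
B_n=\frac1{nT}\sum_b\int_0^1(1-\theta)\int_0^\infty\E\Big[\Big(\sum_{j\le n}\xi_j\Big)^2\prod_{j\le n}\chi_j\Big]du\,d\theta .
\]
By independence of the documents, the expectation equals
\[
n\,\E(\xi_1^2\chi_1)\,\psi^{n-1}+n(n-1)\{\E(\xi_1\chi_1)\}^2\psi^{n-2}.
\]
Both coefficients are nonnegative. Pushing forward by $(b,\theta,u)\mapsto\psi$, we obtain nonnegative measures $\Omega_1,\Omega_2$ on $[0,1]$, not depending on $n$, such that
\begin{equation}\label{rep}
B_n=\int z^{n-1}d\Omega_1+\int(n-1)z^{n-2}d\Omega_2,\qquad n\ge1 .
\end{equation}
They are finite because $B_1$ and $B_2$ are. Hence $\sum_nc_nB_n=\int G\,d\Omega_1+\int G'd\Omega_2$.

Expand $\widetilde G(z)=\{1+\lambda(1-z)\}^{-2}=\sum_{n\ge1}\widetilde c_nz^{n-1}$. The coefficients are nonnegative, with $\sum_n\widetilde c_n=1$ and $\sum_n\widetilde c_n/n=\int_0^1\widetilde G=1/(1+\lambda)$. The hypotheses say that $|G|\le D\widetilde G$ and $|G'|\le D\widetilde G'$. So $|\sum_nc_nB_n|\le D\sum_n\widetilde c_nB_n$, and Lemma~\ref{over} finishes the proof.
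\end{proof}

\begin{lem}\label{jack}
The weights \eqref{weights} satisfy $\sum_i|w_i|\lesssim N^{\epsilon/2}$ and $|\sum_iw_iB_{in_0}|\lesssim\rho$.
\end{lem}
\begin{proof}
The absolute coefficients of $F$ sum to at most $8^d$. Thus $\sum_i|w_i|\le8^{4d}\le e^{9d}\lesssim N^{\epsilon/2}$.

For $y\in[0,1]$ put $x=d^2(1-y)$. The trigonometric form of $F$ shows that $0\le F(y)\le\min(1,1/x)\le2/(1+x)$. By Markov's polynomial inequality, a polynomial of degree at most $d$ bounded by one on $[0,1]$ has derivative bounded by $2d^2$ there. Hence
\[
F(y)^4\le16(1+x)^{-4},\qquad|(F^4)'(y)|\le64d^2(1+x)^{-3}.
\]
Let $G(z)=\sum_iw_iz^{in_0-1}=z^{n_0-1}F(z^{n_0})^4$, and set $y=z^{n_0}$ and $t=n_0(1-z)$. Then $y\le1/(1+t)$, so $1+x\ge(1+d^2t)/(1+t)$. Also $z^{n_0-2}\le e^{-t/2}$ for $n_0\ge4$. Since $(1+t)^4e^{-t/2}$ is bounded,
\[
|G(z)|\lesssim(1+d^2t)^{-2},\qquad|G'(z)|\lesssim d^2n_0(1+d^2t)^{-3}.
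\]
Lemma~\ref{comp} applies with $\lambda=d^2n_0\asymp N\log N$, for which $K/(\lambda T)\asymp\rho$.
\end{proof}

\section{Fluctuation of the plug-in entropy}\label{s3}
\begin{lem}\label{fluc}
For $n_0\le n\le N$, $\Var(\Psi_n-\overline S_n)\lesssim N^{-4\epsilon}/n$. Moreover, $\E(\widehat S_1-S_1)^2\lesssim N^{-4\epsilon}$.
\end{lem}
\begin{proof}
Put $\bar\rho=\rho\log^2N\lesssim1$. For the stated $n$, the quantities $\mathcal A$, $B_n$ and $K/(nT)$ are $\lesssim\bar\rho$. Let $\widehat p_b=X_{[n],b}/Y_{[n],b}$, with $0/0=0$. For document $j\le n$ define
\[
\mathcal E_j=\frac1T\sum_{t,v}\Big\{\big|\widehat p_{b(t,v)}-g_v(H_t)\big|+\one\{W_t=v\}\Big|\log\frac{\widehat p_{b(t,v)}}{g_v(H_t)}\Big|\Big\},
\]
where the sum runs over its positions. Let $\phi^*(x,z)=|x-z|+x|\log(x/z)|$. Insert $p_b$ by the triangle inequality and average over the exchangeable documents. This gives
\[
\E\mathcal E_j\le\frac1{nT}\sum_b\E\phi^*\big(X_{[n],b},p_bY_{[n],b}\big)+\frac1T\,\E\sum_{t,v}\phi^*\big(g_v(H_t),p_{b(t,v)}\big).
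\]
By \eqref{taylor}, $\phi^*\le\phi+2|x-z|\le\phi+2\sqrt{2(x+z)\phi}$. In each of the two normalized sums, $x+z$ has expected total $2$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{local}
\E\mathcal E_j\le B_n+4\sqrt{B_n}+\mathcal A+4\sqrt{\mathcal A}\lesssim\sqrt{\bar\rho}.
\end{equation}

Let $\Delta_n=n(\Psi_n-\overline S_n)$ and $I=\Delta_n-\Delta_{n-1}$. The Efron--Stein inequality \cite[Theorem 3.1]{blm} states that $\Var\Delta\le\sum_j\E(\Delta-\Delta^{(j)})^2$ for a square-integrable function $\Delta$ of independent inputs, whenever $\Delta^{(j)}$ does not depend on input $j$. By symmetry, $\Var\Delta_n\le n\E I^2$. We bound $\E I^2$ using three facts.

First, $I\ge-\mathcal E_n$. To see this, let $\mathcal L_j(y)=T^{-1}\sum_b(y_bY_{j,b}-X_{j,b}\log y_b)$. The minimum of $\sum_{j\le n}\mathcal L_j(y)$ over $y\ge0$ is $n+n\Psi_n$, attained at $\widehat p$. Comparing with the minimum for $n-1$ documents,
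\[
1+n\Psi_n-(n-1)\Psi_{n-1}\ge\mathcal L_n(\widehat p)\ge1+S_n-\mathcal E_n .
\]

Second, $|\E I|\lesssim\bar\rho$. By \eqref{mean}, $\E I=\mathcal A-\{nB_n-(n-1)B_{n-1}\}$. Take $G(z)=nz^{n-1}-(n-1)z^{n-2}$ and $t=n(1-z)$. For $n\ge6$,
\[
|G|=z^{n-2}|1-t|\le(1+t)e^{-t/2},\qquad|G'|=(n-1)z^{n-3}|2-t|\le n(2+t)e^{-t/2}.
\]
So Lemma~\ref{comp} applies with $\lambda=n$.

Third, $|I|\le\log(NT)+V+S_n$. The function $x\log(y/x)$ is concave and homogeneous, hence superadditive, and it is nonnegative for $x\le y$. Adding integer counts $(x',y')$ to $(x,y)$ therefore does not decrease it. The increase is at most $x'\log(NT)+x\log(1+y'/y)\le x'\log(NT)+y'$. Now sum over bins, using $\sum_bX_{n,b}=T$ and $\sum_bY_{n,b}\le VT$.

The first two facts and \eqref{local} give $\E|I|\le\E I+2\E\mathcal E_n\lesssim\sqrt{\bar\rho}$. By H\"older's inequality and the third fact,
\[
\E I^2\le(\E|I|)^{2/3}(\E I^4)^{1/3}\lesssim\rho^{1/3}\log^2(NT)\lesssim\rho^{1/4}\le N^{-4\epsilon}.
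\]
This proves the variance bound. For $n=N$ we have $|\widehat S_1-S_1|\le\mathcal E_1$ and $0\le\widehat S_1\le\log(NT)$. The same use of H\"older's inequality proves the second bound.
\end{proof}

\section{Proofs of Theorems \ref{t1}--\ref{power}}
From here on, $n$ is again the inference size. Put $e_j=\widehat S_j-S_j$, with partial averages $\overline e_n$.

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $\widetilde\sigma^2$ be the empirical variance of $S_1,\dots,S_N$. Then $|\widehat\sigma-\widetilde\sigma|\le(N^{-1}\sum_je_j^2)^{1/2}$, whose mean is $\lesssim N^{-2\epsilon}$ by Lemma~\ref{fluc}. The bound $\E S^4\le5V$ gives $\E|\widetilde\sigma-\sigma|\le(\E|\widetilde\sigma^2-\sigma^2|)^{1/2}\lesssim N^{-1/4}$. It also verifies Lyapunov's condition when $\sigma\ge\sigma_0$. Slutsky's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $N'=Ln_0$. Since $\sum_iw_i=1$,
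\[
U_2=(\overline e_n-\overline e_N)+(\overline S_{N'}-\overline S_N)+\sum_iw_i(\overline\Psi_i-\overline S_{N'}).
\]
The $e_j$ are exchangeable, so the first term is distributed as the error of a sample mean drawn without replacement from $e_1,\dots,e_N$. It has mean zero and variance at most $\E e_1^2/n\lesssim N^{-4\epsilon}/n$. The second term has mean zero and variance $\sigma^2(1/N'-1/N)\lesssim L/N^2$.

Every fold lies in exactly $i$ of the $L$ unions defining $\overline\Psi_i$. Hence $\overline\Psi_i-\overline S_{N'}$ is an average of variables distributed as $\Psi_{in_0}-\overline S_{in_0}$. By \eqref{mean}, the third term has mean $\mathcal A-\sum_iw_iB_{in_0}$, which is $O(\rho)$ by Lemmas~\ref{approx} and~\ref{jack}. By Minkowski's inequality and Lemmas~\ref{jack} and~\ref{fluc}, its standard deviation is $\lesssim N^{\epsilon/2}N^{-2\epsilon}n_0^{-1/2}\lesssim N^{-\epsilon-1/2}$.
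\end{proof}

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{power}]
Theorem~\ref{t2} shows that in each corpus $U_2=o_p(n_k^{-1/2})=o_p(\sigma_*)$. The difference of the two terms $U_1$, divided by $\sigma_*$, tends to $\mathcal N(0,1)$ by Lyapunov's theorem. By Theorem~\ref{t1}, the denominator of \eqref{stat} is $\sigma_*\{1+o_p(1)\}$. This proves Theorem~\ref{main}. Distribution functions converge uniformly to a continuous limit, so \eqref{oracle} follows for every sequence of laws. Finally, $\E(\widehat\mu-\mu)^2\lesssim N^{-1}+\rho^2$ when $n=N$, and Chebyshev's inequality gives Theorem~\ref{power}(ii).
\end{proof}

\section{Proofs of Theorem \ref{lower} and Corollary \ref{cor}}
We begin with a standard consequence of Chebyshev interpolation.

\begin{lem}\label{mom}
For each integer $\ell\ge2$, there are a random variable $U\in[\ell^{-2},1]$ and a sign $\varsigma=\varsigma(U)\in\{\pm1\}$ such that $\E\varsigma U\ge\E U/5$ and $\E\varsigma U^j=0$ for $2\le j\le\ell$.
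\end{lem}
\begin{proof}
Let $y_0,\dots,y_\ell$ be the extremal points of the degree-$\ell$ Chebyshev polynomial of $[\ell^{-2},1]$. Let $c_i$ be the values at zero of the Lagrange basis polynomials. Then $\sum_ic_i=1$ and $\sum_ic_iy_i^j=0$ for $1\le j\le\ell$. The $c_i$ alternate in sign, so $\sum_i|c_i|$ is the modulus of that Chebyshev polynomial at zero:
\[
\sum_i|c_i|=\frac12\Big\{\Big(\frac{\ell+1}{\ell-1}\Big)^\ell+\Big(\frac{\ell-1}{\ell+1}\Big)^\ell\Big\}\le5 .
\]
Take $\Pr(U=y_i)$ proportional to $|c_i|/y_i$, and $\varsigma(y_i)=\operatorname{sign}c_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Write $\ent$ for Shannon entropy. For $u\in[0,1]$ and $\xi\in\{-1,0,1\}$, let
\[
\mathbf p(u,\xi)=\Big(\frac{\eta u(2+\xi)}8,\ \frac{\eta u(2-\xi)}8,\ \eta\Big(1-\frac u2\Big),\ \frac{1-\eta}{V-3},\dots,\frac{1-\eta}{V-3}\Big).
\]
Call the words $1,2,3$ \emph{exit words}. Their total probability is always $\eta$.

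\emph{Step 1: anchor documents.} Let $\mathbf a_0$ put mass $1/2$ on one word and spread the rest evenly, and let $\mathbf a_1$ be uniform. Define a base map $g^0$ that depends only on the first coordinate. It equals $\mathbf p(1,0)$ on $[0,1/2]$, $\mathbf a_0$ at $3/4$ and $\mathbf a_1$ at $1$, and is linear in between. Its H\"older constant is at most $4$.

An \emph{anchor document} keeps a constant context at which $g^0$ is $\mathbf a_0$ or $\mathbf a_1$. Corpus $B$ consists of anchor documents, of the second kind with probability $\vartheta\in[1/4,3/4]$. Then $\mu_B$ is affine in $\vartheta$ with a fixed positive slope. By Pinsker's inequality, changing $\mu_B$ by $o(N^{-1/2})$ changes the law of corpus $B$ by $o(1)$ in total variation. Taking $A$ to be the even anchor mixture proves the theorem for separations $o(N^{-1/2})$; membership in the class is checked in Step 2. By passing to subsequences, we may now assume that $\delta_N=c\underline\rho$ and $\rho\ge N^{-3/4}$.

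\emph{Step 2: track documents.} Put $\ell=\lceil\log N\rceil$, $r=\lceil T\eta\rceil$ and $J=\lfloor5^{-q}K/r\rfloor$. Then
\begin{equation}\label{J}
J\asymp N\ell\,\eta^\alpha\min(1,T\eta),\qquad N\rho\ell\lesssim J\lesssim N\ell .
\end{equation}
Let $u_0=1$ for long documents and $u_0=\ell^{-2}$ for short ones. Set $\zeta=\zeta_0(u_0\eta)^\alpha$, where $\zeta_0\le1/2$ is a small constant. Note that $N\zeta\gtrsim N\rho/\ell^2\to\infty$.

Place $Jr$ cubes of side $\eta^{1/\beta}$ with disjoint interiors in $[0,1/2]^q$, with centers $x_{ij}$ for $i\le J$ and $j\le r$. Given $u_i\in[u_0,1]$ and $\xi_{ij}\in\{-1,0,1\}$, define $g=g^0$ outside these cubes, and within them
\[
g(x)=g^0(x)+\big(1-2\eta^{-1/\beta}\|x-x_{ij}\|_\infty\big)\{\mathbf p(u_i,\xi_{ij})-\mathbf p(1,0)\}.
\]
Each coordinate of $g-g^0$ is bounded by $\eta/2$ and has Lipschitz constant at most $\eta^{1-1/\beta}$. Thus (A2) holds with $Q=5$.

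A document on \emph{track} $i$ starts at $x_{i1}$. Its context stays fixed until an exit word occurs, and then moves from $x_{ij}$ to $x_{i,j+1}$. After the $r$th exit it stays at the origin, where $g=\mathbf p(1,0)$. Contexts are therefore a known function of the preceding words and of a prompt naming the track or anchor.

Given weights $\omega_i>0$, a document of corpus $A$ follows track $i$ with probability $\zeta\omega_i/\sum_{i'}\omega_{i'}$. Otherwise it is drawn from the even anchor mixture. Both corpora obey (A1) with the same $g$. Only exit words on tracks can have probability below $1/(2V)$, and their probabilities are at least $u_0\eta/8$. So $\nu\{g_v\le u\}\le(8u)^\alpha$ for $u<1/(2V)$, and (A3) holds with $C_0=2V$. Each anchor has probability at least $1/4$ in both corpora, which gives $\sigma_k^2\ge(\ent\mathbf a_1-\ent\mathbf a_0)^2/8$. For small $\zeta_0$, every possible value of $\mu_A$ is also a possible value of $\mu_B$.

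\emph{Step 3: two priors.} Draw independent $U_1,\dots,U_J$ from Lemma~\ref{mom}. Set $(\omega_i,u_i)=(U_i,1)$ for long documents and $(\omega_i,u_i)=(1,U_i)$ for short ones. Under the prior $\Pi_\pm$, track $i$ is \emph{perturbed} if $\varsigma(U_i)=\pm1$. On a perturbed track the $\xi_{ij}$ are independent fair signs. On the other tracks they are zero.

Let $f$ be the expected fraction of positions that a track document spends away from the origin. It does not depend on the parameters. By Markov's inequality, position $t$ is at the origin with probability at most $(t-1)\eta/r\le(t-1)/T$, so $f\ge1/2$. The entropy per word of track $i$ is
\[
h_i=(1-f)\ent\mathbf p(1,0)+f\ent\mathbf p(u_i,0)-c_1f\eta u_i\one\{i\text{ is perturbed}\},
\]
where $c_1=\{\log2-\ent(1/4,3/4)\}/2>0$. All possible values of $h_i$ lie in an interval of length $\eta\log3$.

Let $\mu_\pm$ be obtained from $\mu_A$ by replacing $\sum_i\omega_ih_i/\sum_i\omega_i$ with $\E_\pm(\omega_1h_1)/\E\omega_1$. Since $\omega_iu_i=U_i$,
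\begin{equation}\label{gap}
\mu_--\mu_+=\zeta c_1f\eta\,\frac{\E\varsigma U}{\E\omega_1}\gtrsim\zeta\eta u_0\gtrsim\underline\rho .
\end{equation}
We have $\ell^{-2}\le\omega_i\le1$. By Chebyshev's inequality, $\sum_i\omega_i\ge J\E\omega_1/2$ with probability tending to one, and under $\Pi_\pm$,
\begin{equation}\label{conc}
\mu_A-\mu_\pm=O_p\big(\zeta\eta\ell/\sqrt J\big).
\end{equation}
By \eqref{J} and $\rho\ge N^{-3/4}$, this is $o_p(\zeta\eta u_0)$. Since $\zeta\eta\le\rho$, it is also $O_p(\sqrt{\rho\ell/N})=o_p(N^{-1/2})$.

\emph{Step 4: corpus $A$ does not distinguish the priors.} Suppose first that the tracks independently produce Poisson numbers of documents, with means $\lambda\omega_i$, where $\lambda=8N\zeta/(J\E\omega_1)$. The counts of the finitely many possible documents on a track are then independent Poisson variables. Let $P_{u,\xi}$ be the law of one document on the track. The vector of Poisson means has the form $\mathsf m+U\mathsf m_\xi$, where
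\[
(\mathsf m,\mathsf m_\xi)=\begin{cases}(0,\ \lambda P_{1,\xi})&\text{for long documents},\\ (\lambda P_{0,0},\ \lambda(P_{1,\xi}-P_{0,0}))&\text{for short documents}.\end{cases}
\]
In the short case this holds because $r=1$, so only the first exit word has a probability depending on $u$, and that dependence is affine. The $\ell^1$ norm $\|\mathsf m_\xi\|$ is at most $\lambda$ in the long case and $2T\eta\lambda$ in the short case. By \eqref{J}, both are at most $\ell/50$ when $\zeta_0$ is small.

A document emits at most one exit word at each $x_{ij}$, so its probability is affine in each $\xi_{ij}$ separately. Averaging over fair signs therefore gives $\E_\xi\mathsf m_\xi=\mathsf m_0$. In other words, a single document carries no trace of the perturbation.

The generating function of the counts, with one variable $z_D$ for each possible document $D$, is
\[
\exp\Big\{\sum_D\mathsf m(D)(z_D-1)\Big\}\sum_{j\ge0}\frac{U^j}{j!}\Big\{\sum_D\mathsf m_\xi(D)(z_D-1)\Big\}^j .
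\]
Their law is thus $\sum_jU^j\Gamma_{j,\xi}$ for signed measures $\Gamma_{j,\xi}$ that do not depend on $U$. The $\ell^1$ norm of coefficients is submultiplicative, so $\|\Gamma_{j,\xi}\|\le(\ell/25)^j/j!$. The two prior mixtures for one track differ by
\[
\sum_{j\ge0}\E(\varsigma U^j)\,\big(\E_\xi\Gamma_{j,\xi}-\Gamma_{j,0}\big).
\]
The terms $j=0,1$ vanish because $\mathsf m$ does not involve $\xi$ and $\E_\xi\mathsf m_\xi=\mathsf m_0$. The terms $2\le j\le\ell$ vanish by Lemma~\ref{mom}. The rest have total norm at most $2\sum_{j>\ell}(e/25)^j\le N^{-2}$. The tracks are independent under each prior, so the two mixtures for all tracks differ by at most $JN^{-2}=o(1)$.

With probability tending to one, this Poisson sample has at least $2N\zeta$ documents, while corpus $A$ has at most $2N\zeta$ track documents. Given the parameters and their number, the Poisson documents in random order are independent draws from the track mixture. Hence corpus $A$ can be simulated from them without knowing the parameters, up to an event of probability $o(1)$. Its laws under $\Pi_+$ and $\Pi_-$ are therefore within $o(1)$ in total variation.

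\emph{Step 5: conclusion.} For the null hypothesis, draw the parameters of $A$ from $\Pi_+$ and choose $\vartheta$ so that $\mu_B=\mu_A$ exactly. For the alternative, draw them from $\Pi_-$ and set $\mu_B=\mu_+$. By \eqref{conc} and Step 1, replacing $\mu_B=\mu_A$ with $\mu_B=\mu_+$ in the null changes the law of the data by $o(1)$. By Step 4, the resulting law is within $o(1)$ of the law under the alternative. Finally, \eqref{gap} and \eqref{conc} show that under the alternative $|\mu_A-\mu_B|\ge c\underline\rho$ with probability tending to one, for a small $c>0$. Averaging the rejection probability over the two priors proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Sufficiency in (i) and (iii) is Theorem~\ref{power}(i), since the condition in (iii) is equivalent to $N\rho^2\to0$. For necessity, recall that $\sigma_k$ is bounded. A test satisfying \eqref{oracle} has size $a+o(1)$, and for each $c'>0$ its power exceeds $a$ by a fixed amount when $|\delta|\ge c'/\sqrt n$. Theorem~\ref{lower} therefore forces $n\underline\rho^2\to0$. This proves (i) and (ii).

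For short documents, $T\eta<1$ implies $\rho>(N\log N)^{-s/(s+q-\beta)}$. When $q\ge3$ we have $s+\beta<q$, so $s/(s+q-\beta)<1/2$ and $N\underline\rho^2\to\infty$ along any such subsequence. Thus for $n=N$ the documents must eventually be long, and (iii) follows from (i).
\end{proof}

\begin{thebibliography}{99}
\bibitem{jit} W. Jitkrittum, Z. Szab\'o, K. Chwialkowski, and A. Gretton, ``Interpretable distribution features with maximum testing power,'' \emph{NeurIPS}, 2016.
\bibitem{kim} I. Kim, A. Ramdas, A. Singh, and L. Wasserman, ``Classification accuracy as a proxy for two-sample testing,'' \emph{Ann. Statist.}, vol. 49, 2021.
\bibitem{canonne} C. L. Canonne, Y. Pote, J. Scarlett, and J. Q. Yang, ``Entropy equivalence testing,'' arXiv:2605.23225, 2026.
\bibitem{xu} J. Xu, C. Qian, M. Liu, and F. Guo, ``A two-sample test of text generation similarity,'' arXiv:2505.05269, 2025.
\bibitem{bos} T. Bos and J. Schmidt-Hieber, ``Convergence rates of deep ReLU networks for multiclass classification,'' \emph{Electron. J. Stat.}, vol. 16, 2022.
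\bibitem{vv} G. Valiant and P. Valiant, ``Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs,'' \emph{STOC}, 2011.
\bibitem{jvhw} J. Jiao, K. Venkat, Y. Han, and T. Weissman, ``Minimax estimation of functionals of discrete distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{wy} Y. Wu and P. Yang, ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{hao} Y. Hao and A. Orlitsky, ``Data amplification: instance-optimal property estimation,'' arXiv:1903.01432, 2019.
\bibitem{hjww} Y. Han, J. Jiao, T. Weissman, and Y. Wu, ``Optimal rates of entropy estimation over Lipschitz balls,'' \emph{Ann. Statist.}, vol. 48, 2020.
\bibitem{markov} Y. Han, J. Jiao, C.-Z. Lee, T. Weissman, Y. Wu, and T. Yu, ``Entropy rate estimation for Markov chains with large state space,'' \emph{NeurIPS}, 2018.
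\bibitem{bk} A. Bulinski and A. Kozhevin, ``Statistical estimation of conditional Shannon entropy,'' \emph{ESAIM Probab. Stat.}, vol. 23, 2019.
\bibitem{sgo} W. R. Schucany, H. L. Gray, and D. B. Owen, ``On bias reduction in estimation,'' \emph{J. Amer. Statist. Assoc.}, vol. 66, 1971.
\bibitem{jh} J. Jiao and Y. Han, ``Bias correction with jackknife, bootstrap, and Taylor series,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{strong} S. P. Strong, R. Koberle, R. R. de Ruyter van Steveninck, and W. Bialek, ``Entropy and information in neural spike trains,'' \emph{Phys. Rev. Lett.}, vol. 80, 1998.
\bibitem{robbins} H. Robbins, ``Statistical methods related to the law of the iterated logarithm,'' \emph{Ann. Math. Statist.}, vol. 41, 1970.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\end{thebibliography}
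\end{document}
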